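\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ue}{\underline{\varepsilon}}
\newcommand{\ux}{\underline{x}}

\begin{document}
\title[An instrument of small range suffices]{Nonparametric Survival Regression with Measurement Error in Covariates: An Instrument of Arbitrarily Small Range Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Instrumental variables are used to correct survival regressions for measurement error in a covariate. Existing methods restrict the form of the regression, rely on completeness, or need an instrument that ranges over the whole real line. We show that none of this is necessary in the additive instrumental variable model when the true covariate is bounded on one side. An instrument that varies over an interval, however short, identifies the error distribution and the joint distribution of the outcome and the true covariate. We require only that the support of the first stage error has no long gaps and that the regression does not repeat itself exactly. There is no assumption on smoothness or on characteristic functions, and censoring may depend on the unobserved covariate. Under smoothness conditions, we construct an estimator of the regression function that attains the minimax rate for a known error distribution. Examples show that none of the identification conditions can be dropped.
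\end{abstract}
\maketitle

\section{Introduction}

The linear transformation model is a standard way to relate a right censored survival time to covariates. Its theory is well understood when the covariates are observed exactly (Cheng et al., 1995; Chen et al., 2002). Many covariates, such as CD4 counts and dietary intake, are recorded only through a noisy surrogate. Using the surrogate changes both the coefficients and the form of the model (Prentice, 1982).

Most corrections learn about the error from validation data or replicates; see Sinha and Ma (2014, 2016). When neither exists, one may use an instrumental variable. Song and Wang (2014) and Huang and Wang (2018) did so for the proportional hazards model. For the general transformation model, Sudheesh et al. (2022) related the true covariate $X$, the surrogate $Z$ and the instrument $W$ by
\begin{equation}\label{iv}
Z=X+v,\qquad X=WQ+\varepsilon,
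\end{equation}
where $v$ and $\varepsilon$ are independent errors with unknown distributions. They substituted an estimate of $WQ$ for $X$, which is not consistent in general (Remark 2.1). They also proposed extensions to dependent censoring and to current status, doubly censored and interval censored data. One question lies behind all these problems. Do the data determine the distribution that would have been observed had $X$ been measured exactly?

The known nonparametric answers need a very rich instrument. Newey (2001), Schennach (2007), Zinde-Walsh (2009) and Wang and Hsiao (2011) studied (\ref{iv}) through the two moments $E(Y|W)$ and $E(YZ|W)$ of an outcome $Y$. This approach needs only mean restrictions on $v$. Its nonparametric version takes a Fourier transform in $WQ$, which must therefore range over the whole line. Hu and Schennach (2008) allow much more general errors but assume completeness. Neither approach can handle a short instrument. For instance, let $WQ$ lie in $(0,1)$ and let $\varepsilon$ be uniform on $(-5,5)$. Add to the regression any function on $(-4,5)$ that is orthogonal to $1$ and $x$. Both moments stay the same, so completeness also fails. Evdokimov and Zeleneev (2024) allow bounded and even discrete instruments, and they identify the regression up to an error of order $\sigma_v^3$ or $\sigma_v^4$ as the error variance $\sigma_v^2$ tends to zero. Schennach and Hu (2013) need no instrument, but they assume an additive independent regression error, which binary and censored outcomes do not have.

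We prove that exact identification holds with an instrument of arbitrarily small range when $X$ is bounded on one side, as a count or a concentration is. The outcome may be of any type, so the result applies to all the censoring schemes above. We then show that, under smoothness conditions, such an instrument gives the same rate of convergence as knowing the error distribution. This is the rate of Fan and Truong (1993). To our knowledge, both results are new.

The proof starts at the edge of the support of $X$ and moves inwards. Edges of supports have been used for identification in other latent variable models by D'Haultf{\oe}uille and F\'evrier (2015) and Cho et al. (2024). We remove $v$ by the cross-relation of blind channel identification (Xu et al., 1995), and the inward recursion resembles layer stripping in inverse scattering (Bruckstein and Kailath, 1987). The main new ingredient is Lemma 3.3, a local uniqueness result for weighted convolutions of arbitrary measures. Its proof uses the theory of mean periodic functions (Schwartz, 1947; Kahane, 1959).

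Section 2 describes the model and the estimator. Section 3 states the results on identification and rates of convergence. Section 4 gives the recursion and the counterexamples, and Section 5 lists open problems. Proofs are in the Appendix.

\section{Estimation of the regression function}

We observe $(Y,Z,W)$, where $Z$ and $W$ satisfy (\ref{iv}), $X$ is scalar and $W$ is a row vector. The outcome $Y$ takes values in a Polish space. Write $\Pi_x$ for the distribution of $Y$ given $X=x$. For right censored data, $Y=(\tilde T,\delta)$ with $\tilde T=\min(T,C)$ and $\delta=1(T\le C)$. The linear transformation model
\begin{equation}\label{ltm}
l(T)=-X\beta+e,
\end{equation}
with $l$ strictly increasing and $e$ having distribution function $G$, is a special case. We do not assume it.

\begin{remark}
Let $e$ have the extreme value distribution, let $W$ be scalar, and let $C$ be independent of everything else. Let $\exp(\beta\varepsilon)$ be positive stable with index $\alpha\in(0,1)$, scaled so that $E\varepsilon=0$. As in Hougaard (1986),
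$$P(T>t\,|\,W)=\exp\{-c\exp(\alpha l(t)+WQ\alpha\beta)\}$$
for some $c>0$. The estimator of Sudheesh et al. (2022) is then the Cox estimator with covariate $W\widehat Q$, and it converges to $\alpha\beta$. Thus the consistency stated in their Theorem 3.1 does not hold in general.
\end{remark}

Suppose that $WQ$ varies over an interval $I=(u_0,u_0+L)$, and that $\ue=\min\supp\varepsilon$ is finite. It is convenient to measure $X$ from $\ux=u_0+\ue$. Put $U=WQ-u_0$ and $R=Z-WQ$. Let $\mu$ be the distribution of $\varepsilon-\ue$ and $\nu$ that of $v+\ue$. For an event $B$, put
$$g(x)=\Pi_{\ux+x}(B),\qquad g_w(x)=g(w+x).$$
Under the independence assumptions in condition D1 below,
\begin{equation}\label{obs}
P(R\in\cdot)=\mu*\nu,\qquad P(Y\in B,\ R\in\cdot\,|\,U=w)=(g_w\mu)*\nu .
\end{equation}
Here $g_w\mu$ is the measure with density $g_w$ with respect to $\mu$. We write $\phi$, with a subscript, for the Fourier transform of a measure, function or random variable.

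The estimator has two stages, each using half of a sample of size $2n$. The first stage fits (\ref{obs}) for one event $B_0$ whose probability increases with $X$. In model (\ref{ltm}) with $\beta>0$ and independent censoring, one can take $B_0=\{\tilde T\le t_0\}$. Let $\widehat Q$ be the least squares estimator, and define $\widehat U_j$ and $\widehat R_j$ from it. For a candidate $\vartheta=(f,g,\nu)$, where $f$ is the density of $\mu$, and for $k=0,1$, set
\begin{align*}
\widehat H_k(t,\xi)&=\frac1n\sum_{j=1}^n1(\widehat U_j\le t)\,1(Y_j\in B_0)^k\,e^{i\xi\widehat R_j},\\
H_{k,\vartheta}(t,\xi)&=\frac1n\sum_{j=1}^n1(\widehat U_j\le t)\,\phi_\nu(\xi)\int g(\widehat U_j+x)^ke^{i\xi x}f(x)\,dx,
\end{align*}
with $0^0=1$. Let $\widehat\vartheta=(\widehat f,\widehat g,\widehat\nu)$ minimize, to within $1/n$,
\begin{equation}\label{crit}
\max_{k}\sup_{t,\xi}\ (1+|\xi|)^{-1}\,|\widehat H_k(t,\xi)-H_{k,\vartheta}(t,\xi)|
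\end{equation}
over the candidates that satisfy conditions D6--D8 below. Since $E\varepsilon=0$, we have $\ue=-\int xf(x)\,dx$. We therefore put
$$\widehat\phi_v(\xi)=\phi_{\widehat\nu}(\xi)\exp\Big(i\xi\int x\widehat f(x)\,dx\Big),\qquad
\widehat\sigma_v^2=\frac1n\sum_{j=1}^n\widehat R_j^2-\operatorname{Var}(\widehat f).$$

The second stage is the deconvolution estimator of Fan and Truong (1993), with $\widehat\phi_v$ in place of $\phi_v$. Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to one near zero. For any event $B$ and a bandwidth $h$, define
\begin{equation}\label{ft}
\widehat N_B(x)=\frac1{2\pi n}\sum_{j=n+1}^{2n}1(Y_j\in B)\int e^{i\xi(Z_j-x)}\frac{\chi(h\xi)}{\widehat\phi_v(\xi)}\,d\xi,
\qquad \widehat\Pi_x(B)=\frac{\widehat N_B(x)}{\widehat N(x)},
\end{equation}
where $\widehat N$ is the same sum without the indicator.

\section{Identification and Asymptotic Properties}

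For identification we assume the following conditions.
\begin{enumerate}[D1.]
\item $\varepsilon$ is independent of $W$, $v$ is independent of $(Y,W,\varepsilon)$, and $Y$ is independent of $W$ given $X$. Also $E\varepsilon=Ev=0$, and $E(W^TW)$ is finite and nonsingular.
\item $P(WQ\in A)>0$ for every $A\subset I$ of positive Lebesgue measure.
\item $\varepsilon$ is bounded below, and every gap between two points of its support is shorter than $L$. Thus $\mathcal X=I+\supp\varepsilon$ is an open interval with left endpoint $\ux$.
\item There are no $r,\eta>0$ with $\ux+r+\eta\in\mathcal X$ such that $\Pi_{x+r}=\Pi_x$ for almost all $x\in(\ux,\ux+\eta)$.
\end{enumerate}
The length $L>0$ is arbitrary. The bound in D3 is automatic if $X$ or $Z$ is bounded below, and an upper bound serves equally well after a change of sign. Condition D4 holds if $x\mapsto\Pi_x$ is one-to-one. It also holds if some $\Pi_x(B)$ is real analytic on $\mathbb R$ and not periodic.

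Three preliminary results lead to the main theorem. In Lemmas 3.1 and 3.3, $\mu$ is a finite positive measure and $\mu^*$ is a finite signed measure. Both live on $[0,\infty)$ and have $0$ in their support. We call them \emph{locally proportional} if $\mu^*=c\mu$ on some neighbourhood of $0$. For a compactly supported measure $D$, put
$$(D\star g)(w)=\int g(w+x)\,D(dx),\qquad \mathcal M_D(s)=\int e^{sx}D(dx).$$

\begin{lemma}\label{indep}
Suppose that $\mu$ and $\mu^*$ have compact support and are not locally proportional. Let $\ell>0$.
\begin{enumerate}[(i)]
\item For every complex $s\ne0$, the measures $(e^{sx}\mu)*\mu^*$ and $\mu*(e^{sx}\mu^*)$ are linearly independent on $[0,\ell)$.
\item The measures $\mu*\mu^*$ and $\omega=(x\mu)*\mu^*-\mu*(x\mu^*)$ are linearly independent on $[0,\ell)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{synth}
Let $g$ be smooth. Let $\mathcal D$ be a family of finite signed measures on $[0,\lambda]$ such that $D\star g=0$ on $[w_1,w_2+\lambda]$ for all $D\in\mathcal D$. Suppose that the functions $\mathcal M_D$ have no common zero in $\mathbb C\setminus\{0\}$, and that $\mathcal M_D'(0)\neq0$ for some $D$. Then $g'(w)=0$ for $w_1+12\lambda<w<w_2-12\lambda$.
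\end{lemma}

\noindent Lemmas 3.1 and 3.2 together give the following local uniqueness result.

\begin{lemma}\label{local}
Let $g$ and $g^*$ be bounded Borel functions, $J$ a bounded open interval and $\rho>0$. Suppose that
\begin{equation}\label{loc}
(g_w\mu)*\mu^*=\mu*(g^*_w\mu^*)\quad\text{on }[0,\rho)
\end{equation}
for almost all $w\in J$. Then $g=g^*$ almost everywhere on $J$. Moreover, either $g$ is almost everywhere constant on $J$, or $\mu$ and $\mu^*$ are locally proportional.
\end{lemma}

\begin{theorem}\label{ident}
Consider two models of the form (\ref{iv}) that satisfy D1--D3, one of which also satisfies D4. If they give the same distribution to $(Y,Z,W)$, then they give the same distribution to $(Y,X,Z,W)$. In particular, the distributions of $v$ and $\varepsilon$ are identified, and so is $\Pi_x$ for almost all $x\in\mathcal X$.
\end{theorem}

Hence every parameter that is identified when $X$ is observed remains identified when $X$ is replaced by $(Z,W)$. This applies to current status, doubly censored and interval censored data. It also applies to models with dependent censoring, such as that of Deresa and Van Keilegom (2021). For right censored data it gives the following.

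\begin{corollary}
Let $Y=(\tilde T,\delta)$. Suppose that $T$ and $C$ are independent given $X$ and that $P(\tilde T\ge\tau\,|\,X)>0$ almost surely, for some $\tau>0$. Under D1--D4, $P(T>t\,|\,X=x)$ is identified for $t\le\tau$ and almost all $x\in\mathcal X$. In model (\ref{ltm}) with $\beta\neq0$ and $G$ strictly increasing, D4 is automatic. If $G$ is also known, then $\beta$ is identified, and so is $l$ on $(0,\tau]$.
\end{corollary}

\begin{remark}
Exactly measured covariates are handled by conditioning on them. Several mismeasured covariates can be handled when $\Pi_x$ depends only on an index $x\beta$, with $\|\beta\|=1$, and some $\Pi_x(B_0)$ is strictly increasing in the index. Then $P(Y\in B_0\,|\,W)$ is strictly increasing in $WQ\beta$. This determines $\beta$ if $WQ$ has a positive density on a ball. Theorem 3.1 then applies to $X\beta$ and $Z\beta$, provided $\varepsilon\beta$ satisfies D3.
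\end{remark}

We turn to rates of convergence. Let $\|\cdot\|_j$ denote the largest supremum norm of the derivatives of order at most $j$. Fix the interval $I$, numbers $b,K>0$, and integers $a\ge0$, $m\ge a+3$ and $M$.
\begin{enumerate}[D1.]
\setcounter{enumi}{4}
\item $\|W\|$, $\|Q\|$ and $\|\{E(W^TW)\}^{-1}\|$ are at most $K$. The density $f_U$ of $U$ satisfies $\|f_U\|_m\le K$, and $f_U\ge1/K$ on $(0,L)$.
\item $\mu$ has a density $f(x)=x^a\psi(x)$ on $[0,\infty)$, with $\|\psi\|_M\le K$ and $\psi(0)\geq1/K$. It vanishes on $[K,\infty)$, and $f(y)\le Kf(x)$ whenever $L/4\le x\le y$.
\item $Ev^4\le K$, $|\phi_v(\xi)|\ge K^{-1}(1+|\xi|)^{-b}$ and $|\phi_f(\xi)|\ge K^{-1}(1+|\xi|)^{-a-1}$.
\item The function $g(x)=\Pi_{\ux+x}(B_0)$ is nondecreasing, and $g(y)-g(x)\ge(y-x)/K$ for $0\le x\le y\le L$.
\end{enumerate}

Fix a smooth probability density $\varphi$ supported in $(0,L/2)$, and put $\bar g(x)=\int g(x+y)\varphi(y)\,dy$. The next lemma is a quantitative form of Theorem 3.1.

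\begin{lemma}\label{stab}
Let $(f_1,g_1)$ and $(f_2,g_2)$ satisfy D6 and D8 with $M\ge3a+3$. For $0\le w\le L/2$ and $r\ge0$, put
$$\Delta(w,r)=\int_0^r\{\bar g_1(w+x)-\bar g_2(w+r-x)\}f_1(x)f_2(r-x)\,dx.$$
Then $\|f_1-f_2\|_0\le C\|\Delta\|_{3a+3}$, where $C$ depends only on $a$, $K$, $L$ and $\varphi$.
\end{lemma}

\begin{theorem}\label{rate}
Let $h=n^{-1/(2m+2b+1)}$ and $0<\kappa\le1/(2m+2b+1)$. There is an $M_0=M_0(a,b,\kappa)$ such that the following hold for $M\ge M_0$.
\begin{enumerate}[(i)]
\item Uniformly over the models that satisfy D1 and D5--D8,
$$|\widehat\sigma_v^2-\sigma_v^2|+\sup_\xi\frac{|\widehat\phi_v(\xi)-\phi_v(\xi)|}{(1+|\xi|)^{a+2}}=O_p(n^{-(1-\kappa)/2}).$$
\item Fix $x_0$ and $B$. Suppose also that $\|x\mapsto\Pi_x(B)\|_m\le K$ and that the density of $X$ at $x_0$ is at least $1/K$. Then, uniformly,
$$\widehat\Pi_{x_0}(B)-\Pi_{x_0}(B)=O_p\big(n^{-m/(2m+2b+1)}\big).$$
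\item For $B=B_0$ and $K$ large enough, no estimator has a faster rate uniformly over the class in (ii). This remains true if the distributions of $W$, $\varepsilon$ and $v$ are known.
\end{enumerate}
\end{theorem}

The range $L$ of the instrument affects the constants, but not the rates. If $C$ is independent of $(T,X)$, then $P(T>t\,|\,X=x)=\Pi_x(\tilde T>t)/P(C>t)$. Dividing by the Kaplan--Meier estimator of $P(C>t)$ then gives the rate in (ii) for the survival function.

\section{Recovery Algorithm and Examples}

In the smooth case, the identification can be made explicit. Suppose that D6 and D8 hold with $M\ge 3a+3$ and that $g$ is smooth. The construction in the proof of Lemma 3.4 gives functions $k_w$ such that
\begin{equation}\label{volt}
\{g(w+r)-g(w)\}f(r)=\int_0^rk_w(r-x)f(x)\,dx,\qquad r\ge0.
\end{equation}
For large $z$, the ratio of the Laplace transforms of $g_wf$ and $f$ therefore equals $g(w)+\int e^{-zx}k_w(x)\,dx$. By (\ref{obs}), this ratio is the meromorphic continuation of an observable function that does not involve $v$. This leads to the following recursion at the population level.
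\begin{enumerate}[Step 1.]
\item From $E\{1(Y\in B_0)e^{i\xi R}\,|\,U=w\}/Ee^{i\xi R}$, obtain $g(w)$ and $k_w$ for $0\le w\le L$.
\item Given $g$ on $[0,jL]$, solve (\ref{volt}) with $w=0$ for $f$ on $[0,jL]$, up to a constant factor.
\item Given $f$ on $[0,jL]$, use (\ref{volt}) with $w=L$ to extend $g$ to $[0,(j+1)L]$.
\item Repeat Steps 2 and 3 until the support of $f$ is exhausted, and normalize $f$.
\end{enumerate}

The following examples show that D2, each half of D3, and D4 are all needed in Theorem 3.1. In each of them $W$ is scalar and $Q=1$. Where the errors do not have mean zero, they can be centred without affecting the conclusion.

\begin{example}[A lattice instrument does not suffice]
Let $W$ be any bounded variable with nonnegative integer values, and let $N$ be uniform on $\{0,\ldots,N_0\}$. Let $\zeta_0$ and $\zeta_1$ be uniform on $(0,1/2)$, and let $\zeta_2$ have density proportional to $t(1-2t)$ on $(0,1/2)$. Take all these variables independent. For $j=1,2$, put $\varepsilon_j=N+\zeta_0+\zeta_j$ and $v_j=\zeta_{3-j}$, and define
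$$p_j(k+y)=k+2E(\zeta_0\,|\,\zeta_0+\zeta_j=y),\qquad k\in\mathbb Z,\quad 0<y<1.$$
Let $Y$ be binary with $P(Y=1\,|\,X=x)=c\,p_j(x)$, for a small $c>0$. In both models $Z=W+N+\zeta_0+\zeta_1+\zeta_2$ and
$$P(Y=1\,|\,Z,W)=c\,E(W+N+2\zeta_0\,|\,Z,W).$$
So the two models cannot be distinguished. Here $p_1(x)=x$, whereas $p_2(x)\sim2x/3$ as $x\downarrow0$. Both functions extend continuously and are strictly increasing, because $\zeta_2$ has a strictly log-concave density. Both $\varepsilon_j$ have interval support, and both $v_j$ are symmetric.
\end{example}

\begin{example}[The one-sided bound is needed]
Put $p_j(k)=1/(1+j4^{-k})$ for integers $k$ and $j=1,2$, and interpolate linearly. Let $\varepsilon_j$ have probabilities $f_j(k)\propto2^{-k}p_j(k)$ on $\mathbb Z$, and let $v_j$ be distributed as $\varepsilon_{3-j}$. Take $P(Y=1\,|\,X=x)=p_j(x)$. For integers $w\ge1$, direct calculation gives
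$$(1-4^{-w})\,p_j(w+k)f_j(k)=f_j(k)-2^{-w}f_j(k+w).$$
Hence
$$(1-4^{-w})\,P(Y=1,R=r\,|\,W=w)=P(R=r)-2^{-w}P(R=r+w).$$
The distribution of $R$ is the same in both models. By linear interpolation, the models agree for every instrument with values in $[1,\infty)$, although both regressions are strictly increasing.
\end{example}

\begin{example}[Gaps and repetition]
Let $W$ be uniform on $(0,1)$, and let $\varepsilon$ and $v$ be bounded and integer valued. Then $W$ is a function of $Z$, so the model with $X=Z$ and no measurement error also fits. Next, suppose that $\Pi_x$ has period one. Then an independent summand with values $\pm1$ can be moved from $v$ to $\varepsilon$ without changing the distribution of the data.
\end{example}

\section{Conclusion}

When the true covariate is bounded on one side, an instrument with any interval of variation determines the distribution of the error-free data under conditions D1--D4. The link function and the censoring mechanism need not be specified. In particular, the proportional hazards and proportional odds assumptions become testable restrictions at the level of the true covariate. Under smoothness conditions, not knowing the error distribution has no cost in the rate of convergence.

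Several problems remain open. Theorem 3.1 does not cover a normal first stage error, and Example 2 shows that an extension to two-sided errors needs further conditions. The case of several mismeasured covariates without an index structure is not settled. Finally, the estimator uses the constants in D5--D8, and (\ref{crit}) is not a convex criterion. We have not studied its finite sample behaviour. A regularized version of Steps 1--4 is a natural candidate for practical use.

\section*{References}
{\small\parindent=0pt\parskip=3pt

Bruckstein, A. M. and Kailath, T. (1987). Inverse scattering for discrete transmission-line models. \emph{SIAM Review}, 29, 359--389.

Chen, K., Jin, Z. and Ying, Z. (2002). Semiparametric analysis of transformation models with censored data. \emph{Biometrika}, 89, 659--668.

Cheng, S. C., Wei, L. J. and Ying, Z. (1995). Analysis of transformation models with censored data. \emph{Biometrika}, 82, 835--845.

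Cho, J., Luo, Y. and Xiao, R. (2024). Deconvolution from two order statistics. \emph{Quantitative Economics}, 15.

Deresa, N. W. and Van Keilegom, I. (2021). On semiparametric modelling, estimation and inference for survival data subject to dependent censoring. \emph{Biometrika}, 108, 965--979.

D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of mixture models using support variations. \emph{J. Econometrics}, 189, 70--82.

Evdokimov, K. S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.}, 21, 1900--1925.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. \emph{Biometrika}, 73, 387--396.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76, 195--216.

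Huang, Y. and Wang, C. Y. (2018). Cox regression with dependent error in covariates. \emph{Biometrics}, 74, 118--126.

Kahane, J.-P. (1959). \emph{Lectures on Mean Periodic Functions}. Tata Institute of Fundamental Research.

Levin, B. Ya. (1996). \emph{Lectures on Entire Functions}. American Mathematical Society.

Newey, W. K. (2001). Flexible simulated moment estimation of nonlinear errors-in-variables models. \emph{Rev. Econ. Statist.}, 83, 616--627.

Prentice, R. L. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. \emph{Biometrika}, 69, 331--342.

Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. \emph{Econometrica}, 75, 201--239.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.}, 108, 177--186.

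Schwartz, L. (1947). Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques. \emph{Ann. Math.}, 48, 857--929.

Sinha, S. and Ma, Y. (2014). Semiparametric analysis of linear transformation models with covariate measurement errors. \emph{Biometrics}, 70, 21--32.

Sinha, S. and Ma, Y. (2016). Analysis of proportional odds models with censoring and errors-in-covariates. \emph{J. Amer. Statist. Assoc.}, 111, 1301--1312.

Song, X. and Wang, C. Y. (2014). Proportional hazards model with covariate measurement error and instrumental variables. \emph{J. Amer. Statist. Assoc.}, 109, 1636--1646.

Sudheesh, K. K., Mathew, D. C., Mathew, L. and Xie, M. (2022). Semiparametric transformation model with measurement error in covariates: an instrumental variable approach. arXiv:2204.12724.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. \emph{Proc. London Math. Soc.}, 25, 283--302.

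Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, L. and Hsiao, C. (2011). Method of moments estimation and identifiability of semiparametric nonlinear errors-in-variables models. \emph{J. Econometrics}, 165, 30--44.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.}, 43, 2982--2993.

Zinde-Walsh, V. (2009). Errors-in-variables models: a generalized functions approach. arXiv:0909.5390.
\par}

\appendix
\section{Proofs}

We use three classical facts; see Titchmarsh (1926) and Levin (1996).
\begin{enumerate}[(F1)]
\item For nonzero finite measures $\alpha,\alpha'$ on $[0,\infty)$, possibly signed, $\min\supp(\alpha*\alpha')=\min\supp\alpha+\min\supp\alpha'$.
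\item If such an $\alpha$ has compact support, then
$$\limsup_{z\to+\infty}\frac1z\log\Big|\int e^{-zx}\alpha(dx)\Big|=-\min\supp\alpha.$$
\item If $u\ge0$ is superharmonic in the unit disc, then the area integral of $u+|\nabla u|$ over $|z|<1/2$ is at most $Cu(0)$. By the Riesz representation it is enough to check this for the Poisson kernel and the Green function, for which it is immediate.
\end{enumerate}

\medskip
\noindent{\bf Proof of Lemma 3.1:}
Let $c(z)=\int e^{-zx}\mu(dx)$, define $c^*$ from $\mu^*$ in the same way, and put $\gamma=c^*/c$. The Laplace transform of $\omega$ is $\Omega=c^2\gamma'$.

We first show that $0\in\supp\omega$. Since $\mu$ is positive and $0\in\supp\mu$, we have $c(z)\ge e^{-o(z)}$ as $z\to+\infty$. If $\omega$ vanished near $0$, then $\gamma'$ would decay exponentially on the positive axis. So would $\gamma-\gamma(\infty)$, and hence $c^*-\gamma(\infty)c$. By (F2), $\mu^*=\gamma(\infty)\mu$ near $0$, contrary to assumption.

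By (F1) and (F2), there are $t_n\to\infty$ with $|cc^*\Omega|(t_n)\ge e^{-o(t_n)}$. Each $\Phi\in\{c,c^*,\Omega\}$ is bounded by some $C_0$ in the right half-plane, so each satisfies $|\Phi(t_n)|\ge e^{-o(t_n)}$. Apply (F3), after rescaling, to $u=\log(C_0/|\Phi|)$ on the disc $|z-t_n|<t_n$. Since $|\nabla u|=|\Phi'/\Phi|$, the average of $u/t_n+|\Phi'/\Phi|$ over $|z-t_n|<t_n/2$ tends to zero. Fix $s$. By Fubini's theorem, the average of
$$u(z)/t_n+|\Phi'/\Phi|(z)+\int_0^1|\Phi'/\Phi|(z-ts)\,dt$$
over $|z-t_n|<t_n/4$ also tends to zero. We can therefore choose $z_n$ in this disc such that, for all three functions $\Phi$,
\begin{equation}\label{flat}
|\Phi(z_n)|\ge e^{-o(t_n)},\qquad\frac{\Phi'(z_n)}{\Phi(z_n)}\to0,\qquad
\sup_{0\le t\le1}\Big|\frac{\Phi(z_n-ts)}{\Phi(z_n)}-1\Big|\to0.
\end{equation}

(i) Suppose that $A_1(e^{sx}\mu)*\mu^*=A_2\,\mu*(e^{sx}\mu^*)$ on $[0,\ell)$. Then
$$A_1c(z_n-s)c^*(z_n)-A_2c(z_n)c^*(z_n-s)=O(e^{-3\ell t_n/4}).$$
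Dividing by $c(z_n)c^*(z_n)$ and using (\ref{flat}) gives $A_1=A_2$. If this value is not zero, division by $c(z_n)c(z_n-s)$ gives $\gamma(z_n)-\gamma(z_n-s)=O(e^{-\ell t_n/2})$. On the other hand, $\gamma'=\Omega/c^2$ and (\ref{flat}) give
$$\gamma(z_n)-\gamma(z_n-s)=s\int_0^1\gamma'(z_n-ts)\,dt=\{s+o(1)\}\gamma'(z_n),$$
whose modulus is at least $e^{-o(t_n)}$. This is a contradiction, so $A_1=A_2=0$.

(ii) Suppose that $A_1\mu*\mu^*=A_2\omega$ on $[0,\ell)$. Take Laplace transforms at $z_n$ and divide by $cc^*$. Since $\Omega/(cc^*)=(c^*)'/c^*-c'/c$ tends to zero along $z_n$, we get $A_1=0$. Then $A_2=0$, because $0\in\supp\omega$. \qed

\medskip
\noindent{\bf Proof of Lemma 3.2:}
We use a local form of the Carleman transform (Kahane, 1959). For $w\in[w_1,w_2]$ and $s\in\mathbb C$, put
$$y(x)=\int_0^xe^{s(x-t)}g(w+t)\,dt,\qquad\Psi_D(w,s)=\int y(x)\,D(dx).$$
We have $y'=sy+g_w$, and $D\star g=0$ on $[w,w+\lambda]$. Hence $(D\star y)'=s(D\star y)$ on $[0,\lambda]$, and so $(D\star y)(x)=e^{sx}\Psi_D$ there. Integrating against a second measure $\tilde D\in\mathcal D$ gives $\int y\,d(D*\tilde D)=\Psi_D\mathcal M_{\tilde D}$. By symmetry, $\Psi_D\mathcal M_{\tilde D}=\Psi_{\tilde D}\mathcal M_D$.

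Thus the meromorphic function $E_w(s)=\Psi_D(w,s)/\mathcal M_D(s)$ is the same for all nonzero $D\in\mathcal D$. By assumption, its only possible singularity is a simple pole at $0$. So $F_w(s)=sE_w(s)-g(w)$ is entire. Both $\Psi_D$ and $\mathcal M_D$ are $O(e^{\lambda|s|})$, and hence the Nevanlinna characteristic satisfies $T(r,F_w)\le2\lambda r+O(\log r)$. Since $\log\max_{|s|=r}|F_w|\le3T(2r,F_w)$, the function $F_w$ has exponential type at most $12\lambda$.

Integration by parts gives $\partial_w\Psi_D=s\Psi_D-g(w)\mathcal M_D$, so $\partial_w(e^{-sw}F_w)=-e^{-sw}g'(w)$. Therefore
$$\int_{w_1}^{w_2}e^{-sw}g'(w)\,dw=e^{-sw_1}F_{w_1}(s)-e^{-sw_2}F_{w_2}(s).$$
Apply the Borel transform $\sum a_j(-s)^j/j!\mapsto\sum a_jz^{-j-1}$. The left side becomes the Cauchy integral $\int_{w_1}^{w_2}g'(w)(z-w)^{-1}dw$. The right side becomes a function analytic outside the closed discs of radius $12\lambda$ about $w_1$ and $w_2$. So the Cauchy integral has no jump across the segment between these discs, and $g'=0$ there. \qed

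\medskip
\noindent{\bf Proof of Lemma 3.3:}
Restricting both measures to $[0,\rho)$ does not affect (\ref{loc}), so we may assume that they have compact support. Averaging (\ref{loc}) in $w$ against a mollifier replaces $g$ and $g^*$ by smooth functions, and it makes (\ref{loc}) hold at every point of a slightly smaller interval. The conclusions pass to the limit as the mollifier shrinks. We may therefore assume that $g$ and $g^*$ are smooth and that (\ref{loc}) holds for all $w\in J$.

For a Borel set $A\subset[0,\rho)$, put
$$\alpha_A(dx)=\mu^*(A-x)\,\mu(dx),\qquad\alpha_A^*(dx)=\mu(A-x)\,\mu^*(dx).$$
Then (\ref{loc}) says that $\alpha_A\star g=\alpha_A^*\star g^*$ on $J$.

Suppose first that $\mu$ and $\mu^*$ are locally proportional, and take $A=[0,t)$ with $t$ small. Then $\alpha_A=\alpha_A^*$ is a nonzero multiple of a probability measure on $[0,t)$. Letting $t\downarrow0$ gives $g=g^*$ on $J$.

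Suppose now that they are not locally proportional. Fix $0<\ell<\rho$. For $A,A'\subset[0,\ell)$, put
$$D=\alpha_A*\alpha^*_{A'}-\alpha_{A'}*\alpha^*_A .$$
This measure lives on $[0,2\ell]$. At every $w$ with $[w,w+\ell]\subset J$,
$$D\star g=\alpha_{A'}^*\star(\alpha_A^*\star g^*)-\alpha_A^*\star(\alpha_{A'}^*\star g^*)=0.$$
The number $\mathcal M_D(s)$ is the determinant formed from the values of $(e^{sx}\mu)*\mu^*$ and $\mu*(e^{sx}\mu^*)$ on $A$ and $A'$. Likewise,
$$\mathcal M_D'(0)=\omega(A)\,(\mu*\mu^*)(A')-\omega(A')\,(\mu*\mu^*)(A).$$
By Lemma 3.1, the family of these $D$ satisfies the assumptions of Lemma 3.2 with $\lambda=2\ell$. So $g'=0$ at all points of $J$ farther than $30\ell$ from its ends. Letting $\ell\downarrow0$, we find that $g$ equals a constant $k$ on $J$.

For $w\in J$, (\ref{loc}) now gives $\mu*\{(g_w^*-k)\mu^*\}=0$ near $0$. By (F1), $(g_w^*-k)\mu^*=0$ near $0$. Since $0\in\supp\mu^*$ and $g^*$ is continuous, $g^*(w)=k$. \qed

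\medskip
\noindent{\bf Proof of Theorem 3.1:}
Index the two models by $j=1,2$, and let the first satisfy D4. By D1, $E(Z|W)=WQ$, so $Q$ is the same in both. Let $B$ range over a countable class of events that determines probability measures. Define $\mu_j$, $\nu_j$ and $g_j$ as in Section 2, each from its own lower endpoint. Thus $\min\supp\mu_j=0$.

We first eliminate the measurement error. By (\ref{obs}), for almost every value $w$ of $U$,
$$\{(g_{1,w}\mu_1)*\mu_2-\mu_1*(g_{2,w}\mu_2)\}*\nu_1*\nu_2=0.$$
The Fourier transform of the measure in braces therefore vanishes near the origin. This measure lives on $[0,\infty)$, so its transform is analytic in a half-plane and continuous up to the boundary. Hence it vanishes identically, and
\begin{equation}\label{cross}
(g_{1,w}\mu_1)*\mu_2=\mu_1*(g_{2,w}\mu_2).
\end{equation}
By D2, this holds for Lebesgue almost all $w\in(0,L)$.

By D4, there is a $B$ for which $g_1$ is not almost everywhere constant on $(0,L)$. Lemma 3.3 then shows that $\mu_2=c\mu_1$ near $0$, for some $c>0$. Put $\theta=\mu_2-c\mu_1$. Suppose that $\theta\ne0$, and let $r=\min\supp\theta>0$. With $u=g_2-g_1$, equation (\ref{cross}) becomes
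\begin{equation}\label{diff}
(g_{1,w}\mu_1)*\theta-\mu_1*(g_{1,w}\theta)=\mu_1*(u_w\mu_2).
\end{equation}
The left side vanishes on $[0,r)$. By (F1), $u_w\mu_2=0$ on $[0,r)$ for almost all $w\in(0,L)$. By Fubini's theorem, for $\mu_2$-almost all $x<r$ and for all $B$, we have $u=0$ almost everywhere on $(x,x+L)$.

Next we show that the two regressions agree some distance beyond $r$. The point $r$ lies in the support of $\mu_1$ or of $\mu_2$, and these supports coincide on $[0,r)$. By D3, $\mu_2((r-L,r))>0$. So we can choose $x\in(r-L,r)$ in both supports with $u=0$ almost everywhere on $(x,x+L)$. Put $2\eta=x+L-r$. Then $u=0$ almost everywhere on $(r,r+2\eta)$. By Fubini's theorem again, $u_w\mu_2=0$ on $[0,r+\eta)$ for almost all $w\in(0,\eta)$.

For such $w$, the left side of (\ref{diff}) vanishes on $[0,r+\eta)$. This is (\ref{loc}) with
$$\mu=\mu_1,\quad\mu^*=\theta(\,\cdot+r),\quad g=g_1,\quad g^*=g_1(r+\cdot\,),\quad J=(0,\eta),\quad\rho=\eta.$$
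A second application of Lemma 3.3 gives $g_1(w+r)=g_1(w)$ for almost all $w\in(0,\eta)$ and all $B$. Since $r+\eta\in(0,L)+\supp\mu_1$, this contradicts D4.

Hence $\theta=0$, and so $\mu_1=\mu_2$. The lower endpoints agree because $E\varepsilon=0$ in both models. The characteristic function of $\mu_1$ vanishes on no interval, so $\nu_1=\nu_2$. Finally, (\ref{cross}) and (F1) give $g_{1,w}\mu_1=g_{2,w}\mu_1$ for almost every value $w$ of $U$. Together with D1, this determines the distribution of $(Y,X,Z,W)$. \qed

\medskip
\noindent{\bf Proof of Corollary 3.1:}
By the product-limit formula, $\Pi_x$ determines $P(T>t\,|\,X=x)$ for $t\le\tau$. The first claim thus follows from Theorem 3.1. In model (\ref{ltm}), $P(T\le t\,|\,X=x)=G(l(t)+x\beta)$ is strictly monotone in $x$. So $x\mapsto\Pi_x$ is one-to-one, and D4 holds. Applying $G^{-1}$ gives $l(t)+x\beta$. \qed

\medskip
\noindent{\bf Proof of Lemma 3.4:}
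Put $\ell=L/2$ and work on $0\le r\le K+L$. Multiply each $f_j$ by a constant so that $\psi_j(0)=1/a!$. These constants are bounded above and below, so it suffices to bound $d=f_2-f_1$ after this change. Then $d(r)=r^aq(r)$, where $q=\psi_2-\psi_1$ and $q(0)=0$. Write $g=\bar g_1$ and $u=\bar g_2-\bar g_1$. These functions have bounded derivatives of every order, and $g(r)-g(0)\ge\min(r,\ell)/K$ by D8.

We have $\partial_r^{a+1}(f_1*y)=y+f_1^{(a+1)}*y$. The Volterra operator on the right is boundedly invertible on $C^j$ for $j\le 2a+2$. Let $\mathcal T$ denote $\partial_r^{a+1}$ followed by this inverse. Then $\mathcal T(f_1*y)=y$, and $f_1*\mathcal Ty=y$ for every $y\in C^{a+1}$ with $y(r)=O(r^{a+1})$. Put $k_w=\mathcal T[\{g_w-g(w)\}f_1]$. Then
$$g_wf_1=g(w)f_1+k_w*f_1,\qquad k_w(0)=(a+1)g'(w),\qquad\|k_w\|_1\le C.$$
As in (\ref{diff}), $\Delta(w,\cdot)=(g_wf_1)*d-f_1*(g_wd+u_wf_2)$. So $E=\mathcal T\Delta$ satisfies
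\begin{equation}\label{E}
E(w,r)=(k_w*d)(r)-\{g(w+r)-g(w)\}d(r)-u(w+r)f_2(r),
\end{equation}
and $S:=\|E\|_{2a+2}\le C\|\Delta\|_{3a+3}$.

Consider first $r\le\ell$. The first two terms on the right of (\ref{E}) are $O(r^{a+2})$, so $u(w)=-\partial_r^aE(w,0)$. Thus $\|u\|_{a+2}\le S$ on $[0,\ell]$. The function
$$p(r)=E(0,r)+u(r)f_2(r)=(k_0*d)(r)-\{g(r)-g(0)\}d(r)$$
is $O(r^{a+2})$ and has $\|p\|_{a+2}\le CS$ on $[0,\ell]$. By Taylor's theorem, $|p'(r)|\le CSr^{a+1}$. Differentiation gives
\begin{align*}
p'(r)={}&\Big\{(a+1)g'(0)-g'(r)-a\,\frac{g(r)-g(0)}r\Big\}r^aq(r)\\
&+(k_0'*d)(r)-\{g(r)-g(0)\}r^aq'(r).
\end{align*}
The expression in the first braces is at most $Cr$ in absolute value. Dividing by $r^{a+1}$, we obtain $|q'(r)|\le C(S+\sup_{[0,r]}|q|)$. Since $q(0)=0$, Gronwall's inequality gives $|d|\le CS$ on $[0,\ell]$.

Now let $r\ge\ell$. By D6, $f_2(r)\le Kf_2(r-\ell/2)$. So (\ref{E}) at the point $(\ell/2,r-\ell/2)$ gives
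$$|u(r)|f_2(r)\le C\Big(S+\sup_{[0,r-\ell/2]}|d|\Big).$$
Inserting this in (\ref{E}) at the point $(0,r)$, we get
$$|d(r)|\le C\Big(S+\sup_{[0,r-\ell/2]}|d|+\int_0^r|d|\Big).$$
Gronwall's inequality, applied on successive intervals of length $\ell/2$, yields $|d|\le CS$ on $[0,K]$. Beyond $K$ we have $d=0$. \qed

\medskip
\noindent{\bf Proof of Theorem 3.2:}
All bounds below are uniform over the class.

(i) By D5--D7, $\widehat Q-Q=O_p(n^{-1/2})$. Consider the functions
$$1(U\le t)\,1(Y\in B_0)^k\,e^{i\xi R}/(1+|\xi|).$$
They are bounded by $1/(1+|\xi|)$, and they are Lipschitz in $\xi$ with constant $1+|R|$. Their $L_2$ bracketing numbers are therefore polynomial. Hence their empirical means are uniformly within $O_p(n^{-1/2})$ of their expectations (van der Vaart and Wellner, 1996, Theorem 2.14.2). Replacing $Q$ by $\widehat Q$ changes these means by $O_p(n^{-1/2})$, since $W$ and $f_U$ are bounded.

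Let $H^0_{k,\vartheta}$ be $H_{k,\vartheta}$ with the empirical distribution of the $\widehat U_j$ replaced by the distribution of $U$. Every candidate $g$ is monotone with values in $[0,1]$. Integration by parts therefore gives $H_{k,\vartheta}-H^0_{k,\vartheta}=O_p(n^{-1/2})$, uniformly in $\vartheta$, $t$ and $\xi$. Denote the true and the fitted parameters by $\vartheta_1$ and $\vartheta_2$. From (\ref{crit}) we conclude that
$$\varrho:=\max_k\sup_{t,\xi}\ (1+|\xi|)^{-1}|H^0_{k,\vartheta_1}-H^0_{k,\vartheta_2}|=O_p(n^{-1/2}).$$

For $k=0$, let $t\to\infty$. For $k=1$ and $0\le w\le L/2$, integrate the function $\varphi(t-w)/f_U(t)$, which has bounded variation, against $H^0_{1,\vartheta_j}(dt,\xi)$. This gives
\begin{equation}\label{close}
|\phi_{f_1}\phi_{\nu_1}-\phi_{f_2}\phi_{\nu_2}|+|\phi_{\bar g_{1,w}f_1}\phi_{\nu_1}-\phi_{\bar g_{2,w}f_2}\phi_{\nu_2}|\le C\varrho(1+|\xi|).
\end{equation}
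Cross-multiplying and using D7, we get $|\phi_{\Delta(w,\cdot)}(\xi)|\le C\varrho(1+|\xi|)^{2b+1}$. Also $\|\Delta\|_M\le C$, by D6.

Let $\pi$ be a smooth function supported in $(0,1)$, with integral one and with vanishing moments of orders $1,\ldots,M-1$. For $0<t\le1$, the integral $\int\Delta(w,r+ty)\pi(y)\,dy$ is within $Ct^M$ of $\Delta(w,r)$. By Parseval's identity, it is at most $C\varrho t^{-2b-2}$ in absolute value. Optimizing over $t$ gives $\|\Delta\|_0\le C\varrho^{M/(M+2b+2)}$. The interpolation inequality $\|\Delta\|_j\le C\|\Delta\|_0^{1-j/M}\|\Delta\|_M^{j/M}$ and Lemma 3.4 now give
$$\|f_1-f_2\|_0\le C\varrho^{(M-3a-3)/(M+2b+2)}\le C\varrho^{1-\kappa},$$
provided $M_0$ is large enough.

The means and the variances of $f_1$ and $f_2$ then differ by at most $C\varrho^{1-\kappa}$. This proves the claim for $\widehat\sigma_v^2$. It also shows that the characteristic functions of the two centred distributions differ by at most $C\varrho^{1-\kappa}(1+|\xi|)$. Combining this with the first term of (\ref{close}) gives
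$$|\phi_{f_1}|\,|\widehat\phi_v-\phi_v|\le C\varrho^{1-\kappa}(1+|\xi|),$$
and D7 completes the proof of (i).

(ii) Condition on the first half of the sample. Put $N_B(x)=\Pi_x(B)f_X(x)$, where $f_X$ is the density of $X$. By D5 and D6, $N_B$ has bounded support, $\|N_B\|_m\le C$, and $Z$ has a bounded density. Since $\widehat\phi_v$ satisfies D7, Plancherel's identity shows that the conditional variance of $\widehat N_B(x_0)$ is at most $Cn^{-1}h^{-2b-1}=Ch^{2m}$. The conditional mean is
$$\frac1{2\pi}\int e^{-i\xi x_0}\chi(h\xi)\,\phi_{N_B}(\xi)\,\frac{\phi_v(\xi)}{\widehat\phi_v(\xi)}\,d\xi .$$
With the last ratio replaced by one, this equals $N_B(x_0)+O(h^m)$. The error caused by that replacement is at most
$$C\varrho^{1-\kappa}h^{-b}\int(1+|\xi|)^{a+2}|\phi_{N_B}(\xi)|\,d\xi\le C\varrho^{1-\kappa}h^{-b},$$
by the Cauchy--Schwarz inequality and $m\ge a+3$. This is $O_p(h^m)$ by the choice of $\kappa$. The same argument gives $\widehat N(x_0)=f_X(x_0)+O_p(h^m)$, and (ii) follows.

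(iii) We use two hypotheses, as in Fan and Truong (1993), but we must allow for the information in $W$. Fix a distribution of $W$ and a value of $Q$ that satisfy D5. Let $v$ be a centred gamma variable with shape $b$ and unit scale, and let $\nu_0$ be its density before centring.

Construct $f$ from $x^ae^{-x}$ by cutting it off smoothly and monotonically at a distant point, dilating, and normalizing. A sufficiently distant cutoff preserves the lower bound on the Fourier transform, so D6 and D7 hold for large $K$. Choose the dilation so large that $f_X(x_0)>0$ and $x_0\ge WQ+\ue+1$ almost surely.

Let $Y$ take one value in $B_0$ and one outside it. Let $g$ be smooth, with values in $[1/4,3/4]$, bounded derivatives and $g'>0$. Compare $g$ with $g+u$, where
$$u(x)=h^m\pi_0\{(\ux+x-x_0)/h\}.$$
Here $\pi_0$ is the derivative of order $\lceil b\rceil$ of a smooth compactly supported function, and $\pi_0(0)\ne0$. For large $K$ and $n$, both models belong to the class. Their values of $\Pi_{x_0}(B_0)$ differ by $|\pi_0(0)|h^m$.

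By (\ref{obs}), the chi-square divergence between the two distributions of one observation is at most
$$8\sup_w\int\frac{\{(u_wf)*\nu_0\}^2}{f*\nu_0},$$
where $w$ ranges over the support of $U$. The numerator vanishes on $(-\infty,1/2)$ for large $n$, and $(f*\nu_0)(r)\ge ce^{-3r/2}$ for $r\ge1/2$. The Fourier transform of $e^{3x/4}\nu_0(x)$ is $O((1+|\xi|)^{-b})$. The divergence is therefore at most
$$C\sup_w\|e^{3x/4}fu_w\|^2_{H^{-b}}\le C\|u\|_{H^{-b}}^2\le Ch^{2m+2b+1}=C/n .$$
In the first inequality we took $M_0\ge b+1$, so that multiplication by a compactly supported $C^M$ function is bounded on the Sobolev space $H^{-b}$. The divergence for the whole sample is thus bounded. By Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2), under one of the two models any estimator errs by at least $|\pi_0(0)|h^m/2$ with probability bounded away from zero. The two models share the distributions of $W$, $\varepsilon$ and $v$, which proves (iii). \qed

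\end{document}
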